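# Source-channel separation for two-way interactive communication: a short proof by backward induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users observe the two components of an i.i.d. pair of sources, possibly dependent, and each must reproduce the other's source under a bounded distortion measure. They interact over two independent discrete memoryless channels, one in each direction. We give a short proof of the known theorem that separation is optimal here. Any code can be replaced by an interactive source code combined with ordinary channel codes, with the same number of channel uses per source symbol and an arbitrarily small increase in distortion. The proof replaces the noisy transmissions, from last to first, by choices from greedily built lists. Its only outside tools are the weak law of large numbers and the point-to-point channel coding theorem.

## I. Introduction

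User 1 holds a source $X_1$ and User 2 holds a source $X_2$. The pair is i.i.d. in time, and its components may be dependent. The users converse over two independent discrete memoryless channels, and each then estimates the other's source under a bounded distortion measure. Agarwal [1] showed that, asymptotically, nothing is lost by designing the source code and the channel codes separately. We give a simpler proof. Section II formulates the problem, Section III sets up notation for codes in which the users take turns, and Section IV contains the whole argument.

Two-way channels go back to Shannon [2]. Kaspi [3] found the rate-distortion region for interaction over noiseless links; see also [4, Theorem 20.7]. The proof in [1] establishes a chain of mutual information inequalities and then invokes Kaspi's theorem, which supplies the source code. Earlier, Maor and Merhav [5] proved separation for a given number of rounds through a single-letter characterization. Channels whose two directions are coupled are studied in [6].

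Separation with a fidelity criterion begins with Shannon [7]. The proofs closest to ours are those of Jalali and Effros [8] and of Tian, Chen, Diggavi and Shamai [9], which cover networks of independent point-to-point channels. Following Koetter, Effros and Médard [10] (see also [11]), they run many copies of a given code in parallel and imitate each channel with a random codebook. They must then show that the imitation keeps the right joint statistics as the interaction proceeds. This is done by an induction on joint types in [8] and with a uniform Markov lemma in [9]. One can instead use the reverse Shannon theorem [12], for instance in its rejection sampling form [13]. That route requires constructing the simulation, accumulating its errors and removing its shared randomness.

We keep the parallel copies but do not imitate the channels. We preserve just one number, the probability that both fidelity criteria are met. For this it suffices that each sender pick, from a short list, the channel output that makes success most likely. Because the lists are built from the last turn backwards, every probability in the construction is computed under the law of the original code. The source code is obtained without typical sequences, a Markov lemma, binning, random codebooks or shared randomness.

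The ingredients are classical. Inequality (2) below is a one-shot lossy coding bound of Shannon's type [7], [14], and conditioning the objective on the encoder's observation comes from remote source coding [15]. The greedy analysis is that of Nemhauser, Wolsey and Fisher [16], which Barman and Fawzi [17] applied to channel coding. Our contribution is to combine these with backward induction, which makes channel simulation unnecessary.

## II. Mathematical formulation of two-way communication with fidelity criteria

Throughout, $a\in\{1,2\}$ and logarithms are to base 2. The pairs $(X_{1i},X_{2i})$, $i\ge1$, are i.i.d. The distortion measure $d_a$ takes values in $[0,d_{\max}]$, where $d_{\max}<\infty$, and extends to blocks by summation. This includes the finite-alphabet setting of the source coding theorem used in [1]. The source and reproduction alphabets may also be infinite, in which case all sets and maps are understood to be measurable.

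User $a$ transmits to the other user over a memoryless channel $\mathcal C_a$ with finite input and output alphabets. Its transition probabilities are $W_a(v|u)$, and its capacity is $C_a=\max_{P_U}I(U;V)$. The noises of the two channels are independent of each other and of the sources.

A *code* has a block length $n$ and a fixed finite schedule of time slots. In each slot one or both channels are used. Each input is a function of the sender's source block and of what that user sent and received in earlier slots. After the last slot, User 2 computes $\hat X_1^n$ and User 1 computes $\hat X_2^n$, each from all that it has seen.

Let $T_a$ be the number of uses of $\mathcal C_a$. The code is an *$(R_1,R_2,D_1,D_2)$ code* if

$$
\frac{T_a}{n}\le R_a,\qquad \frac1n\,E\,d_a(X_a^n,\hat X_a^n)\le D_a,\qquad a=1,2.
$$

As in [1], channel uses are counted and elapsed time is not.

## III. Staggered codes

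A code is *staggered* if each slot uses exactly one channel. We then call the slots *turns* and number them $t=1,\dots,T$, where $T=T_1+T_2$. At turn $t$, the sender is $a(t)$, the input is $U_t$ and the output is $V_t$. Consecutive turns with the same sender form a *round*. We allow empty rounds, so User 1 may always be taken to open and User 2 to close.

Define the *history* after turn $t$ and the sender's *view* at turn $t$ by

$$
H_t=(X_1^n,X_2^n,V_1,\dots,V_t),\qquad
S_t=\bigl(X_{a(t)}^n,\ (V_s:\ s<t,\ a(s)\ne a(t))\bigr).
$$

The view is a function of $H_{t-1}$. A user can recompute its own earlier inputs from its view, so $U_t=f_t(S_t)$ for some function $f_t$. The channel assumptions give

$$
P\{V_t=v\mid H_{t-1}\}=W_{a(t)}\bigl(v\mid f_t(S_t)\bigr). \tag{1}
$$

Likewise, each reproduction is a function of its user's source and received symbols, and hence of $H_T$.

## IV. Source-channel separation

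Fix an $(R_1,R_2,D_1,D_2)$ code. As observed in [1], we may take it to be staggered. Split each slot that uses both channels into two turns, and let the second sender ignore, for that turn, the symbol just received. This changes neither the joint law nor the numbers of channel uses.

The first step replaces one noisy transmission by a choice from a list.

**Lemma.** *Let $H$ be a random element and $S$ a function of $H$. Let $V$ take values in a finite set, with $P\{V=v\mid H\}=w(v|S)$. Fix a distribution $Q$ on that set, a real number $K\ge1$ and an integer $M\ge1$, and put*

$$
\beta=P\{w(V|S)>K\,Q(V)\}.
$$

*For every set $G$ of pairs $(h,v)$ there is a function $\varphi$, taking at most $M$ values, such that*

$$
P\{(H,\varphi(S))\in G\}\ \ge\ P\{(H,V)\in G\}-\beta-(1-1/K)^M. \tag{2}
$$

*Proof.* For each fixed $v$, let $p(S,v)=P\{(H,v)\in G\mid S\}\in[0,1]$. Both $w(v|S)$ and $\varphi(S)$ depend on $S$ alone, so

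$$
P\{(H,V)\in G\}=E\,p(S,V),\qquad P\{(H,\varphi(S))\in G\}=E\,p(S,\varphi(S)).
$$

Start from $p_0=0$. Given $p_j$, put $p_{j+1}(s)=\max\{p_j(s),\,p(s,v_{j+1})\}$, where $v_{j+1}$ is chosen to maximize $E\,p_{j+1}(S)$. The gap $\Delta_j=E\,p(S,V)-\beta-E\,p_j(S)$ satisfies

$$
\begin{aligned}
\Delta_j-\Delta_{j+1}
&\ge \sum_v Q(v)\,E\bigl(p(S,v)-p_j(S)\bigr)^+\\
&\ge \frac1K\,E\Bigl[\bigl(p(S,V)-p_j(S)\bigr)^+\,\mathbf 1\{w(V|S)\le KQ(V)\}\Bigr]
\ \ge\ \frac{\Delta_j}{K}.
\end{aligned}
$$

The first inequality holds because a maximum is at least an average. The second uses $Q(v)\ge w(v|S)/K$ wherever the indicator is 1. The third holds because dropping the indicator adds at most $\beta$ to the expectation.

Since $\Delta_0\le1$, we get $\Delta_M\le(1-1/K)^M$. Let $\varphi(s)$ be the first of $v_1,\dots,v_M$ that maximizes $p(s,\cdot)$ among them. Then $E\,p(S,\varphi(S))=E\,p_M(S)$, and (2) follows. ∎

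The second step applies the lemma to every turn. A *two-way source code* is a code for noiseless links. At turn $t$, the sender transmits an index in $\{1,\dots,M_t\}$, computed from its source and the indices it has received. At the end, each user computes its reproduction in the same way.

**Proposition.** *Fix $\delta>0$. For each $m$ there is a two-way source code of block length $nm$, with the same order of turns as the given code and with*

$$
M_t=\bigl\lfloor 2^{m(1+2\delta)C_{a(t)}}\bigr\rfloor ,
$$

*such that, with probability tending to 1 as $m\to\infty$,*

$$
d_a(X_a^{nm},\hat X_a^{nm})\le nm\,(D_a+\delta),\qquad a=1,2. \tag{3}
$$

*Proof.* Run $m$ independent copies of the given code side by side on consecutive source blocks. Write $\mathbf H_t,\mathbf S_t,\mathbf V_t$ for the resulting $m$-tuples of histories, views and outputs. All probabilities in this proof refer to this one experiment.

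Let $G_T$ be the set of all tuples of source blocks and outputs on which the given decoders, applied copy by copy, satisfy (3). By the law of large numbers, $P\{\mathbf H_T\in G_T\}\to1$.

Fix a turn $t$ and write $C=C_{a(t)}$. By (1), the lemma applies to $(\mathbf H_{t-1},\mathbf S_t,\mathbf V_t)$, with $w$ the product of $m$ copies of the kernel in (1). Take $Q$ to be the law of $\mathbf V_t$, and take $K=2^{m(1+\delta)C}$ and $M=M_t$. The loss $\eta_t=\beta+(1-1/K)^M$ in (2) does not depend on $G$, and it tends to 0:

- If $C>0$, then $\log\bigl(w(\mathbf V_t|\mathbf S_t)/Q(\mathbf V_t)\bigr)$ is a sum of $m$ i.i.d. terms with mean $I(U_t;V_t)\le C$. Hence $\beta\to0$ by the law of large numbers. Also $(1-1/K)^M\le e^{-M/K}\to0$.
- If $C=0$, the output law does not depend on the input. Then $w(\cdot|s)=Q$ and $K=M=1$, so $\eta_t=0$.

Now take $t=T,T-1,\dots,1$ in that order. Apply the lemma with $G=G_t$ to obtain $\varphi_t$, and define

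$$
G_{t-1}=\bigl\{h:\ \bigl(h,\varphi_t(s_t(h))\bigr)\in G_t\bigr\}, \tag{4}
$$

where $s_t(h)$ is the sender's view within the history $h$. Inequality (2) reads

$$
P\{\mathbf H_{t-1}\in G_{t-1}\}\ge P\{\mathbf H_t\in G_t\}-\eta_t .
$$

Since $T$ is fixed, summing over $t$ gives $P\{\mathbf H_0\in G_0\}\to1$.

The source code is as follows. At turn $t$, the sender applies $\varphi_t$ to its view and sends the position of the result in the list of $M_t$ possible values. The receiver records that list entry in place of $\mathbf V_t$. At the end, both users apply the given decoders.

If the source pair lies in $G_0$, then by (4) the recorded history lies in $G_1,G_2,\dots,G_T$ in succession, so (3) holds. As $\mathbf H_0$ is just the source pair, this has probability tending to 1. ∎

It remains to carry the indices over the noisy channels. A code is *separation-based* if it consists of a two-way source code whose indices are each sent with a point-to-point channel code. Each channel code depends only on the channel, the number of messages and the number of channel uses.

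We use the channel coding theorem in the following form [18, Theorem 7.7.1]. For a discrete memoryless channel of capacity $C$ and any $0\le R<C$, there are codes of length $\ell$ with $\lceil2^{\ell R}\rceil$ messages whose maximal error probability tends to 0 as $\ell\to\infty$.

**Theorem.** *Under the assumptions of Section II, suppose that an $(R_1,R_2,D_1,D_2)$ code exists. Then for every $\varepsilon>0$ there is a separation-based $(R_1,R_2,D_1+\varepsilon,D_2+\varepsilon)$ code in which, with probability at least $1-\varepsilon$, every index is decoded correctly. Over noiseless links, its source code also attains distortions at most $D_a+\varepsilon$, and User $a$ sends at most $R_aC_a$ bits per source symbol.*

*Proof.* Choose $\delta>0$ with $\delta(1+3d_{\max})<\varepsilon$, and put $\ell=\lceil(1+3\delta)m\rceil$. Use source blocks of length $n\ell$. Apply the source code of the proposition to the first $nm$ symbols, and reproduce the rest by a fixed letter.

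Send the index of each turn with a channel code of length $\ell$. Then $\mathcal C_a$ is used $T_a\ell$ times, which is $T_a/n\le R_a$ times per source symbol. Moreover,

$$
\frac{\log M_t}{\ell}\le\frac{1+2\delta}{1+3\delta}\,C_{a(t)} .
$$

Thus User $a$ sends at most $R_aC_a$ bits per source symbol, and each channel code either has rate bounded away from capacity or has a single message. We may therefore choose the channel codes so that their maximal error probabilities tend to 0. By the union bound over the $T$ turns, so does the probability that some index is decoded wrongly.

When no index is wrong, the reproductions are those of the source code. Hence (3) holds with probability $1-o(1)$, over the noisy channels as well as over noiseless links. In both cases the expected distortion per symbol is at most

$$
D_a+\delta+d_{\max}\Bigl(\frac{\ell-m}{\ell}+o(1)\Bigr)\ \le\ D_a+\delta(1+3d_{\max})+o(1).
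$$

Taking $m$ large completes the proof. ∎

Grouping the turns into rounds gives the architecture described in [1]. The users alternate, and a round of $z$ uses of $\mathcal C_a$ reliably carries at most $zC_a$ bits. The tolerance $\varepsilon$ is also implicit in [1], whose conclusion rests on asymptotic source and channel coding theorems. Since every separation-based code is itself a code, the two classes achieve the same set of tuples $(R_1,R_2,D_1,D_2)$, up to closure.

## V. Recapitulation and research directions

**Recapitulation.** For an i.i.d. source pair, bounded distortion measures and two independent discrete memoryless channels, separation is asymptotically optimal. One greedy inequality replaces a noisy transmission by an index at a rate close to capacity, with a vanishing loss in the probability of success. Applying it from the last turn to the first produces the source code.

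**Research directions.** The lemma needs the law of each output to be determined by one user's view. This fails for coupled channels, and it would be useful to know which of them admit a substitute. Boundedness of the distortion was used to control the cost of failures and of the uncoded symbols. An extension to unbounded measures would need an integrability condition in its place.

## References

[1] M. Agarwal, "Source-channel separation for two-way interactive communication with fidelity criteria," arXiv:1804.05969, 2018.

[2] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961.

[3] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[4] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[5] A. Maor and N. Merhav, "Two-way successively refined joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

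[6] J.-J. Weng, F. Alajaji and T. Linder, "Two-way source-channel coding," arXiv:2006.14913.

[7] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, part 4, 1959.

[8] S. Jalali and M. Effros, "Separation of source-network coding and channel coding in wireline networks," arXiv:1110.3559.

[9] C. Tian, J. Chen, S. N. Diggavi and S. Shamai, "Optimality and approximate optimality of source-channel separation in networks," arXiv:1004.2648.

[10] R. Koetter, M. Effros and M. Médard, "A theory of network equivalence, Part I: Point-to-point channels," arXiv:1007.1033.

[11] Y. Xiang and Y.-H. Kim, "A few meta-theorems in network information theory," *Proc. IEEE Inf. Theory Workshop*, 2014.

[12] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," arXiv:quant-ph/0106052.

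[13] M. X. Cao, N. Ramakrishnan, M. Berta and M. Tomamichel, "Channel simulation: Finite blocklengths and broadcast channels," arXiv:2212.11666.

[14] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," arXiv:1401.5125.

[15] R. L. Dobrushin and B. S. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[16] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions, I," *Math. Programming*, vol. 14, 1978.

[17] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," arXiv:1508.04095.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
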